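# Adjoint Broyden without Adjoints at Logarithmic Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

The adjoint Broyden method coincides with GMRES on affine systems, where it can be run without transposed Jacobian products. We show that in exact arithmetic these products can also be avoided when the Jacobian changes, provided earlier Jacobians can still be applied to vectors. A variant that merges old updates performs $k$ steps with $O(k\log k)$ Jacobian-vector products. For exact solves the logarithm is necessary. Solving in turn $T$ systems, whose matrices arise from the identity by successive rank-one changes, takes $O(T)$ products with adjoints and $\Theta(T\log T)$ in the worst case without them.

Both variants satisfy an inequality that bounds the errors of all steps by the distance the Jacobian has travelled. We apply it to nonlinear equations with a known initial Jacobian and an affine contravariant Lipschitz condition in the Schatten $p$-norm, $1\le p<\infty$, on a tube around the Newton path. With a known Lipschitz constant $\omega$ and $h=\omega\|F(x_0)\|\ge1$, a damped iteration reduces the residual by a factor $\varepsilon$ in $O(h^p+\log(1/\varepsilon))$ steps. Given $h$, this bound involves neither the dimension nor a condition number. For $\varepsilon=h^{-p-2}$, every randomized method using function values, tangents and adjoints needs $\Omega(h^p)$ evaluations in the worst case.

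**Keywords:** nonlinear equations, adjoint Broyden update, transposed-free methods, GMRES, sequences of linear systems, oracle complexity

## 1 Introduction and Motivation

Griewank, Schlenkrich and Walther [GSW07] gave three compact implementations of the adjoint Broyden method, all of which reproduce GMRES on affine problems. Two use *adjoints* $F'(x)^\top v$. The third uses only *tangents* $F'(x)u$, and it was slower or failed on many of their nonlinear test problems. This raises two questions that the affine case cannot answer. How much is gained by carrying the approximation along while the Jacobian moves? How much of that gain depends on adjoints?

We obtain the following answers, in exact arithmetic.

1. The number of poor steps is bounded in terms of the initial error and the length of the path of Jacobians (Theorem 4).
2. The same bounds hold for a transposed-free variant with $O(\log k)$ tangents per step on average, some of them taken at earlier Jacobians (Theorem 7).
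3. For exact solves under rank-one changes, no transposed-free method can avoid this logarithm (Theorem 8).
4. Under Assumption 9 and with an exact initial Jacobian, all the systems of a damped Newton iteration together take $O(h^p+\log(1/\varepsilon))$ steps. For accuracy $\varepsilon=h^{-p-2}$ this order is optimal (Theorems 11 and 12).

For the nuclear norm, $p=1$, the last bound has the same order as the usual iteration bound for the damped Newton method with full Jacobians.

Local convergence, the R-order and global convergence of adjoint Broyden methods were studied in [SGW10, GSW08, SW09]. Explicit quasi-Newton rates for equations are known locally [LYZ21, LL26], and globally for monotone operators [JM24]. Complexity bounds for Gauss-Newton methods are given in [YG26], and Krylov recycling [PSM+06] treats sequences of linear systems. We know of no earlier bound of the type 1 or 4 that is free of dimension and conditioning.

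The limits of transposed-free computation with a single matrix are the subject of [DEM26, HHT26, CEM+26]. For example, a general orthogonal system needs $\Omega(n)$ tangents but only one adjoint [DEM26]. Our results are consistent with this, because we measure difficulty by the movement of the matrix.

Several ingredients are borrowed. Replacing stored adjoints by a tangent is proposed in [GSW07, Sec. 4], as an approximation that is exact for constant Jacobians. Our merging schedule is the logarithmic method of Bentley and Saxe [BS80]. Logarithmic determinants are familiar from the analysis of BFGS [BN89, RN21], and singular value bounds for GMRES appear in [Mor97]. Grouping information by age is common in lower bounds for dynamic data structures [FS89]. Theorem 12 uses the Wishart technique of [BHSW20].

Section 2 specifies the method for a sequence of linear systems, and Section 3 counts its steps. Section 4 removes the adjoints, and Section 5 gives the matching lower bound. Nonlinear equations are treated in Section 6.

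## 2 Description of the Method

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\log$ for the natural logarithm. The Schatten norm $\|\cdot\|_p$, with $1\le p<\infty$, is the $\ell_p$ norm of the singular values. Constants in $O(\cdot)$ and $\Omega(\cdot)$ may depend on $p$.

Consider systems
$$J_tu=b_t,\qquad t=1,\dots,T,$$
with nonsingular $J_t\in\mathbb R^{n\times n}$ and $b_1\ne0$. Each must be solved to a relative residual $\eta\in[0,1)$ before the next is presented. We are given a nonsingular initial approximation $A_{-1}$ whose inverse can be applied. The current matrix is denoted by $J$ and its approximation by $A$.

### Projective Updates

**Definition 1 (Refresh and Tangent Update)**
*A refresh with an orthogonal projector $P$ replaces $A$ by*
$$A_+=A-P(A-J).\tag{1}$$
*The tangent update for a direction $s$ with $\sigma=(A-J)s\neq0$ is the refresh with $P=vv^\top$ and $v=\sigma/\|\sigma\|$.*

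The tangent update is that of [GSW07]. It requires the adjoint $J^\top v$.

### Algorithmic Specification

**Algorithm 2 (Adjoint Broyden for a Sequence)**

**Initialize:** Set $A=A_{-1}$ and $J=J_1$, and call Update$(b_1)$.

**Solve:** For each $t$ set $J=J_t$, $u=0$ and $r=b_t$. While $\|r\|>\eta\|b_t\|$, perform the *regular step*
$$s=A^{-1}r,\quad y=Js,\quad \sigma=r-y,\quad \alpha=\frac{y^\top r}{\|y\|^2},\quad u\leftarrow u+\alpha s,\quad r\leftarrow r-\alpha y,$$
followed by Update$(\sigma)$ if $\sigma\ne0$.

**Update$(\sigma)$:** Refresh with the projector onto $\sigma$. Then, while $A$ is singular, perform a *repair step*, which is the tangent update for a null vector $s\ne0$ of $A$.

We allow Update to insert arbitrary further refreshes before any of its singularity tests. Section 4 will use this freedom.

A *step* is a regular step or a repair step. Its *error* is
$$\theta=\frac{\|(A-J)s\|}{\|Js\|},$$
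evaluated before the update. Repair steps have $\theta=1$.

In a regular step, $\|r-y\|=\theta\|y\|$. Hence the sine of the angle between the lines spanned by $r$ and $y$ is at most $\theta$, and
$$\|r-\alpha y\|\le\min(1,\theta)\,\|r\|.\tag{2}$$

Without further refreshes, each step costs one tangent and at most one adjoint, and the initialization costs one adjoint. For a single system and the initialization $A_{-1}=\iota I$ of [GSW07], this is their Algorithm 3 with the linearly exact line-search. By their Theorem 5 it generates the GMRES iterates.

## 3 Tracking a Moving Jacobian

We measure the discrepancy between $A$ and $J$ by
$$\Psi_p(A,J)=\|\log(I+E^\top E)\|_p,\qquad E=AJ^{-1}-I.$$
The distance $d_p(J,\tilde J)$ is the infimum of $\int\|\dot J J^{-1}\|_p\,d\tau$ over piecewise $C^1$ curves of nonsingular matrices from $J$ to $\tilde J$. It is infinite if no such curve exists. Both quantities are invariant under linear changes of the variables.

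**Lemma 3 (Evolution of the Discrepancy)**

*(a) A refresh increases neither $\Psi_p(A,J)$ nor $\operatorname{rank}(A-J)$.*

*(b) A tangent update with error $\theta>0$ lowers $\operatorname{rank}(A-J)$ by one and lowers $\Psi_p^p$ by at least $\log^p(1+\theta^2)$.*

*(c) $\Psi_p(A,\tilde J)\le\Psi_p(A,J)+3\,d_p(J,\tilde J)$.*

**Proof:** A refresh gives $E_+=(I-P)E$. Thus $E_+^\top E_+\preceq E^\top E$, which proves (a).

For (b), scale $y=Js$ to unit length, so that $v=Ey/\theta$. The rank drops because $v\in\operatorname{range}(E)$. Put $B=I+E^\top E$. Then $B_+=B-E^\top vv^\top E$, and
$$\frac{\det B_+}{\det B}=1-v^\top EB^{-1}E^\top v=v^\top(I+EE^\top)^{-1}v=\frac{1-y^\top B^{-1}y}{\theta^2}\le\frac1{1+\theta^2}.$$
The last inequality uses $y^\top B^{-1}y\ge1/(y^\top By)=1/(1+\theta^2)$.

Let $\lambda_i$ and $\lambda_i^+$ be the logarithms of the eigenvalues of $B$ and $B_+$. They interlace:
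$$\lambda_1\ge\lambda_1^+\ge\lambda_2\ge\dots\ge\lambda_n\ge\lambda_n^+\ge0.$$
So the intervals $[\lambda_i^+,\lambda_i]$ do not overlap, and their total length is at least $\ell=\log(1+\theta^2)$. The decrease of $\Psi_p^p$ is the integral of the nondecreasing function $p\lambda^{p-1}$ over their union. This integral is at least $\ell^p$.

For (c), keep $A$ fixed along a curve and put $\Delta=\dot JJ^{-1}$. Then $\dot E=-(E+I)\Delta$, and
$$\frac{d}{d\tau}\Psi_p^p=-2p\,\operatorname{tr}\big[(\log B)^{p-1}B^{-1}E^\top(E+I)\Delta\big].$$
We have $\|B^{-1}E^\top E\|\le1$ and $\|B^{-1}E^\top\|\le\frac12$. Hölder's inequality therefore bounds the derivative by $3p\,\Psi_p^{p-1}\|\Delta\|_p$. For each $\delta>0$, the function $(\Psi_p^p+\delta)^{1/p}$ thus grows at a rate of at most $3\|\Delta\|_p$. Integrate and let $\delta\to0$. □

**Theorem 4 (Tracking Inequality)**
*Run Algorithm 2 with any further refreshes, and put*
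$$\Gamma_p=\Psi_p(A_{-1},J_1)+3\sum_{t<T}d_p(J_t,J_{t+1}),\qquad R=\operatorname{rank}(A_{-1}-J_1)+\sum_{t<T}\operatorname{rank}(J_{t+1}-J_t).$$

*(i) For every $1\le p<\infty$, the errors of all steps satisfy*
$$\sum_k\log^p(1+\theta_k^2)\le\Gamma_p^p.\tag{3}$$

*(ii) For $\eta>0$ there are at most $T\lceil\log_2(1/\eta)\rceil+(5\Gamma_p)^p$ steps.*

*(iii) For every $\eta$, including $\eta=0$, there are at most $T+R$ steps.*

**Proof:** Let $S$ be the sum in (3) over the steps taken so far, and consider $(S+\Psi_p^p)^{1/p}$. By Lemma 3(a) and (b), steps and refreshes do not increase it. By Lemma 3(c) and Minkowski's inequality, the passage from $J_t$ to $J_{t+1}$ increases it by at most $3d_p(J_t,J_{t+1})$. This proves (i).

Since $\log(5/4)>1/5$, at most $(5\Gamma_p)^p$ steps have $\theta>\frac12$. By (2), every other step at least halves the residual, and no step increases it. This proves (ii).

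By the rank statements of Lemma 3, at most $R$ steps have $\theta>0$. A step with $\theta=0$ solves the current system exactly. This proves (iii). □

## 4 Transposed-free Implementation

A stored adjoint $J^\top v$ is needed only through inner products $v^\top Ju$, and these can be obtained from the tangent $Ju$. Doing so for every past update would cost one tangent per past Jacobian. We will arrange that only logarithmically many past Jacobians remain in use.

Throughout this section, tangents of earlier matrices $J_t$ are assumed to be available. For a nonlinear function this only requires remembering the corresponding points.

### Stacked Representation

We represent $A=A^{(L)}$ by a stack of $L$ levels,
$$A^{(0)}=A_{-1},\qquad A^{(i)}=A^{(i-1)}-V_iV_i^\top\big(A^{(i-1)}-J^{(i)}\big).\tag{4}$$
Here $V_i$ has orthonormal columns and $J^{(i)}$ is one of the matrices presented so far. All $A^{(i)}$ with $i<L$ will be nonsingular.

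Level $i$ stores $V_i$, a basis $Y_i$ of the space $(A^{(i-1)})^{-1}\operatorname{range}(V_i)$, and the square matrix
$$H_i=V_i^\top J^{(i)}Y_i.$$

**Lemma 5 (Operations on the Stack)**

*(a) The null vectors of $A^{(i)}$ are the vectors $Y_ic$ with $H_ic=0$. If all $H_i$ are nonsingular, then $A^{-1}r=s_L$ is obtained with $L$ tangents by the sweep*
$$s_0=A_{-1}^{-1}r,\qquad s_i=s_{i-1}+Y_iH_i^{-1}V_i^\top\big(r-J^{(i)}s_{i-1}\big).\tag{5}$$

*(b) Let $J^{(L)}=J$, and let $v$ be a unit vector with $V_L^\top v=0$. Appending $v$ to $V_L$ is the refresh of $A$ with $P=vv^\top$.*

*(c) Let $V$ be an orthonormal basis of $\operatorname{range}[V_{L-1},V_L]$. Replacing the top two levels by a single level with data $V$ and $J$ is the refresh of $A$ with $P=VV^\top$. The basis $Y$ of the new level can be selected among the columns of $[Y_{L-1},Y_L]$.*

**Proof:** By (4), the equation $A^{(i)}s=r$ is equivalent to the two conditions
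$$A^{(i-1)}s-r\in\operatorname{range}(V_i),\qquad V_i^\top(J^{(i)}s-r)=0.$$
The first says that $s=(A^{(i-1)})^{-1}r+Y_ic$ for some $c$. The second is then a linear system for $c$ with matrix $H_i$. This proves (a).

Part (b) follows from $(I-vv^\top)(I-V_LV_L^\top)=I-V_LV_L^\top-vv^\top$.

For (c), the range of $A^{(L)}-A^{(L-2)}$ lies in that of $P$. Hence
$$(I-P)A^{(L-2)}+PJ=(I-P)A^{(L)}+PJ,$$
which is the first assertion.

Similarly, the range of $A^{(L-1)}-A^{(L-2)}$ lies in that of $V_{L-1}$. Every subspace containing $\operatorname{range}(V_{L-1})$ therefore has the same preimage under these two matrices. We apply this to $\operatorname{range}(V)$ and to $\operatorname{range}(V_{L-1})$ and obtain
$$
\begin{aligned}
(A^{(L-2)})^{-1}\operatorname{range}(V)&=(A^{(L-1)})^{-1}\operatorname{range}(V_{L-1})+(A^{(L-1)})^{-1}\operatorname{range}(V_L)\\
&=\operatorname{range}(Y_{L-1})+\operatorname{range}(Y_L).\qquad\square
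\end{aligned}
$$

A merge thus removes an old Jacobian from the representation. It generally changes $A$, but by Lemma 3(a) it cannot increase the discrepancy.

### Merging Strategy

Each level carries a weight $w_i$, the number of directions it has absorbed. During an update we also keep $Z=JY_L$ for the top level.

**Algorithm 6 (Transposed-free Adjoint Broyden)**
Run Algorithm 2, computing $A^{-1}r$ by (5) and performing Update$(\sigma)$ as follows.

**Push:** Put $v=\sigma/\|\sigma\|$ and compute $A^{-1}v$ by a sweep. Add a top level with matrix $J$, $V_L=v$, $Y_L=A^{-1}v$ and $w_L=1$. Compute $Z$.

**Merge:** While $L\ge2$ and $w_{L-1}\le2w_L$, merge the top two levels by Lemma 5(c). Add their weights and compute the missing columns of $Z$.

**Repair:** If $H_L=V_L^\top Z$ is nonsingular, return. Otherwise take $c\neq0$ with $H_Lc=0$ and put $v=-Zc/\|Zc\|$. Append $v$ to $V_L$, append $(A^{(L-1)})^{-1}v$ to $Y_L$, and extend $Z$. Increase $w_L$ by one and go to Merge.

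**Theorem 7 (Elimination of Adjoints)**
*Algorithm 6 is an instance of Algorithm 2 with further refreshes, so all bounds of Theorem 4 hold for it. Its initialization and first $k-1$ steps use no adjoints, at most*
$$4k\,(1+\log_2k)$$
*tangents of current and earlier matrices, and $O(nk)$ storage. If the matrix $J$ is constant, the merges leave $A$ unchanged, so the reduction to GMRES is preserved.*

**Proof:** Push is the refresh with the projector onto $\sigma$, and each merge is a refresh by Lemma 5(c).

In Repair, $s=Y_Lc$ is a nonzero null vector of $A$. We have $(A-J)s=-Zc\ne0$ and $V_L^\top Zc=0$. By Lemma 5(b), Repair performs the tangent update for $s$.

Each level below the top was on top when an earlier update returned. Neither it nor the levels beneath it have changed since then, so its matrix $A^{(i)}$ is nonsingular. This proves the first assertion.

The levels traversed by any sweep satisfy $w_{i-1}>2w_i$, and their total weight is at most $k$. A sweep therefore costs at most $1+\log_2k$ tangents. Apart from merges, a step needs at most two sweeps and two more tangents.

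A merge needs at most $w_{L-1}$ tangents, because $JY_L$ is already known. Charge one to each direction absorbed by level $L-1$. The weight of the level containing such a direction grows by a factor of at least $3/2$ in the merge. So each direction is charged at most $\log_{3/2}k\le2\log_2k$ times. Adding these contributions gives the bound on the tangents.

Level $i$ has at most $\min(w_i,n)$ columns, which gives the storage bound.

Finally, let $J$ be constant and suppose that all stored directions are orthogonal to $\operatorname{range}(A-J)$. This holds after the initial Push. Each later direction lies in that range, so it is orthogonal to the stored ones, and its update preserves the property. Hence $P(A-J)=0$ in every merge. □

## 5 Necessity of the Logarithm

Suppose that $A_{-1}=I$ and that $J_1,\dots,J_T$ arise from $I$ by successive rank-one changes. By Theorem 4(iii), all $T$ systems are solved exactly in at most $2T$ steps. This takes at most $4T+1$ products if adjoints are available, and $O(T\log T)$ tangents by Theorem 7 if they are not. We now show that the second bound is sharp.

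**Theorem 8 (Lower Bound without Adjoints)**
*Let $n=T$, and let $g_1,\dots,g_T,b_1,\dots,b_T$ be independent standard Gaussian vectors in $\mathbb R^n$. Let $J_t$ have the rows $g_1^\top,\dots,g_t^\top,e_{t+1}^\top,\dots,e_n^\top$.*

*Consider a method, possibly randomized and with measurable rules, that works in rounds. In round $t$ it receives $b_t$, may multiply any of $J_1,\dots,J_t$ with vectors of its choice, and outputs a vector. With probability one, either some output differs from $J_t^{-1}b_t$, or the number of products is at least*
$$\tfrac14\log T!-T=\big(\tfrac14-o(1)\big)\,T\log T.$$

**Proof:** Fix the random seed. Almost surely all $J_t$ are nonsingular. We strengthen the oracle so that a query $u$ in round $t$ returns $g_i^\top u$ for all $i\le t$. We also make the method query its output at the end of each round, which adds $T$ queries. Let $m_t\ge1$ be the resulting number of queries in round $t$. Assume that all outputs are correct.

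The *pivot* of a nonzero vector is the position of its first nonzero entry, and the zero vector has pivot $\infty$. A subspace of dimension $d$ has exactly $d$ finite pivots. For a subspace $S\subset\mathbb R^n$, let $\Lambda(S)$ be the set of finite pivots of $J_TS$.

*Step 1: the structure of one round.* Fix $t$ and write $m=m_t$. For $1\le s\le t$, let $R_s$ be the span of the queries of rounds $s,\dots,t-1$. Thus $R_1\supset\dots\supset R_t=\{0\}$. We claim that almost surely

> $(*)$ $\{1,\dots,t\}$ splits into at most $m+1$ intervals $(f,s]$, each contained in the corresponding set $\Lambda(R_s)$ up to at most $m$ exceptions.

Let $u_1,\dots,u_m$ be the queries of this round, and let $X_j$ be the span of the first $j$. Let $G_s$ be the matrix with rows $g_1^\top,\dots,g_s^\top$, and let $b^{s}$ consist of the first $s$ entries of $b_t$.

Before $u_j$ is answered, the functional $g_i^\top$ is known exactly on $R_i+X_{j-1}$. Conditionally on the past, the components of the $g_i$ orthogonal to these spaces are independent standard Gaussians.

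Let $f_j$ be the largest $i\le t$ with $u_j\in R_i+X_{j-1}$, and put $f_j=0$ if there is none. For $f_j<s\le t$, the subspace
$$U=\operatorname{span}(b^{s})+G_s(R_s+X_{j-1})\subset\mathbb R^s$$
is determined by the past. So are the first $f_j$ entries of $G_su_j$, while the remaining entries have a joint density. Hence, almost surely, $G_su_j\in U$ can occur only if $U$ contains $e_{f_j+1},\dots,e_s$. Since $G_sR_s$ has codimension at most $j\le m$ in $U$, we obtain
$$G_su_j\in U\quad\Longrightarrow\quad \big|(f_j,s]\setminus\Lambda(R_s)\big|\le m.\tag{6}$$
Also, $b_t$ is independent of $G_sR_s$. Hence almost surely
$$b^{s}\in G_sR_s\quad\Longrightarrow\quad(0,s]\subset\Lambda(R_s).\tag{7}$$
There are only countably many triples $(t,j,s)$, so these implications hold simultaneously with probability one.

The output $x$ lies in $R_t+X_m$. We run backwards through $j=m,\dots,1$, starting with $s=t$ and maintaining $x\in R_s+X_j$.

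If $x\in R_s+X_{j-1}$, we keep $s$. Otherwise $f_j<s$, and $x$ has a nonzero coefficient on $u_j$. The equation $G_sx=b^{s}$ then gives $G_su_j\in U$, and (6) provides the interval $(f_j,s]$. If $f_j=0$ we are done. If not, then $x\in R_{f_j}+X_{j-1}$, and we continue with $s=f_j$.

If we reach $j=0$ with $s\ge1$, then $x\in R_s$, and (7) provides the last interval. This proves $(*)$.

*Step 2: each query pays at most one unit.* Consider a query $u$ made in round $\tau$. For $t>\tau$, let $S$ be the span of the queries made after $u$ and before round $t$. Define $\pi_t(u)$ as the largest pivot in $J_T(u+S)$.

If it is finite, $\pi_t(u)$ is the unique element of $\Lambda(S+\mathbb Ru)\setminus\Lambda(S)$. Indeed, a pivot belonging to $\Lambda(S)$ could be increased by elimination. Adding the queries in reverse order shows that, in round $t$, every element of $\Lambda(R_s)$ equals $\pi_t(u)$ for some query with $s\le\tau<t$. Since $S$ grows with $t$, the number $\pi_t(u)$ is nondecreasing in $t$.

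In each round $t>\tau$ we let $u$ pay
$$\frac1{t+1-\pi_t(u)}\qquad\text{if}\quad t-\pi_t(u)\ge2(t-\tau),$$
and nothing otherwise. Let $t^*$ be the last round in which $u$ pays. For $\tau<t\le t^*$,
$$t+1-\pi_t(u)\ge\tau-\pi_{t^*}(u)\ge t^*-\tau.$$
So $u$ makes at most $t^*-\tau$ payments, each of at most $1/(t^*-\tau)$.

*Step 3: the amount collected in round $t$.* Call $a=t+1-i$ the *age* of row $i$. An interval $(f,s]$ of $(*)$ consists of the ages $\alpha\le a<\beta$, where $\alpha=t+1-s$ and $\beta=t+1-f$.

A row of age $a\ge2\alpha$ in $\Lambda(R_s)$ equals $\pi_t(u)$ for a query with $t-\tau\le\alpha-1$, and that query pays $1/a$. Different rows belong to different queries. Allowing for the $m$ exceptions, the interval collects at least
$$\sum_{a=2\alpha+m}^{\beta-1}\frac1a\ \ge\ \max\Big(0,\ \log\frac{\beta}{2\alpha+m}\Big)\ \ge\ \log\frac{\beta+m}{\alpha+m}-\log2.$$
These terms telescope over the at most $m+1$ intervals. Thus round $t$ collects at least
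$$\log\frac{t+1+m}{1+m}-(m+1)\log2\ \ge\ \log t-3m\log2.$$

With $Q=\sum_tm_t$, Steps 2 and 3 give $Q\ge\log T!-3Q\log2$. Hence $Q\ge\frac14\log T!$. Subtracting the $T$ added queries completes the proof. □

In particular, no transposed-free scheme with a bounded number of tangents per step can satisfy Theorem 4(iii). This applies to variant (2) of [GSW07] and to any other way of recycling information at bounded cost per step.

## 6 Complexity in the Nonlinear Case

Let $F:\mathbb R^n\to\mathbb R^n$ be twice continuously differentiable, with $F_0=F(x_0)\ne0$. We write $F''(x)[u]$ for the derivative of $F'$ in the direction $u$. The following condition is affine contravariant in the sense of [Deu04].

**Assumption 9 (Regular Tube)**
*For some $\omega>0$, the function $F$ maps an open set $\mathcal N\ni x_0$ diffeomorphically onto*
$$\mathcal Z=\{z:\operatorname{dist}(z,[0,F_0])<1/\omega\},$$
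*where $[0,F_0]$ is the line segment. Moreover,*
$$\|F''(x)[u]\,F'(x)^{-1}\|_p\le\omega\,\|F'(x)u\|\qquad\text{for } x\in\mathcal N,\ u\in\mathbb R^n.$$

As an example, take a discretized integral equation $F(x)=x+K\phi(x)-c$, with $\phi$ acting componentwise. Suppose that $|\phi''|\le1$, $|K_{ij}|\le1/n$, and $\|F'(x)^{-1}\|\le\beta$ everywhere. Then $F$ is a diffeomorphism by Hadamard's theorem, and the Frobenius norm of $F''(x)[u]$ is at most $\|u\|/\sqrt n$. So Assumption 9 holds with $p=2$ and $\omega=\beta^2/\sqrt n$. If $K$ is a product of two such matrices, it holds with $p=1$ and the same $\omega$. In both cases $\omega\|F_0\|$ is $\beta^2$ times the root mean square of the initial residual.

### The Damped Iteration

We keep the Jacobian fixed until the linear residual has been halved. This follows the interpretation of stationary steps as an inexact Newton method in [GSW07, Sec. 2].

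**Algorithm 10 (Damped Adjoint Broyden)**
Put $h=\omega\|F_0\|$ and $z_t=\max\big(0,\,1-t/(32h)\big)F_0$. Apply Algorithm 2 or Algorithm 6 with $\eta=\frac12$ to the systems
$$J_t=F'(x_{t-1}),\qquad b_t=z_t-F(x_{t-1}),\qquad t=1,2,\dots$$
Set $x_t=x_{t-1}+u_t$, where $u_t$ is the approximate solution returned for system $t$.

Each outer iteration needs one value of $F$.

**Theorem 11 (Global Complexity)**
*Let Assumption 9 hold, let $0<\varepsilon<1$, and put $\Psi=\Psi_p(A_{-1},F'(x_0))$. Algorithm 10 reaches $\|F(x_t)\|\le\varepsilon\|F_0\|$ within*
$$T_\varepsilon=32h+2+4\log(3/\varepsilon)$$
*outer iterations, and these contain at most*
$$T_\varepsilon+(5\Psi+120h)^p$$
*steps. If the iteration is continued, $\|F(x_t)\|$ reaches zero or tends to zero Q-superlinearly.*

**Proof:** Multiplying $F$ and $A_{-1}$ by $\omega$, we may assume that $\omega=1$. We show by induction that $x_{t-1}\in\mathcal N$ and $\|b_t\|\le\frac18$. This holds for $t=1$, since $b_1=z_1-z_0$.

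Put $\varphi(\tau)=F'(x_{t-1}+\tau u_t)u_t$ and $a=\|\varphi(0)\|$. Then $a\le\frac32\|b_t\|\le\frac3{16}$. As long as the segment stays in $\mathcal N$, Assumption 9 gives $\|\varphi'\|\le\|\varphi\|^2$. For $\tau\le1$ this implies
$$\|\varphi(\tau)\|\le\frac a{1-a\tau}\le2\|b_t\|,\qquad\|\varphi(\tau)-\varphi(0)\|\le\frac{a^2\tau}{1-a}.\tag{8}$$
Thus the values of $F$ along the segment stay in the closed ball of radius $\frac38$ about $z_t$. The preimage of this ball in $\mathcal N$ is compact, so the segment cannot leave $\mathcal N$.

Integrating the second estimate in (8) gives
$$\|z_t-F(x_t)\|\le\|b_t-J_tu_t\|+2\|b_t\|^2\le\tfrac34\|b_t\|.\tag{9}$$
Consequently
$$\|b_{t+1}\|\le\tfrac34\|b_t\|+\|z_{t+1}-z_t\|\le\tfrac3{32}+\tfrac1{32}=\tfrac18,$$
which completes the induction. Summing the same recursion gives $\sum_t\|b_t\|\le4h$.

By Assumption 9 and (8),
$$d_p(J_t,J_{t+1})\le\int_0^1\|\varphi(\tau)\|\,d\tau\le2\|b_t\|.$$
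Hence $\Gamma_p\le\Psi+24h$, however long the iteration runs.

For $t\ge t_0=\lceil32h\rceil$ we have $z_t=0$, and (9) yields $\|F(x_t)\|\le3h(3/4)^{t-t_0}$. This gives the bound $T_\varepsilon$. Theorem 4(ii) then bounds the number of steps.

Finally, if the iteration does not terminate, (3) implies $\theta_k\to0$. Eventually each outer iteration consists of a single step $k$. By (2) and (9), the ratio $\|F(x_t)\|/\|F(x_{t-1})\|$ is then at most $\theta_k+2\|F(x_{t-1})\|$, which tends to zero. □

Suppose that $\Psi=0$ and $h\ge1$. If $A$ were reset before each system, as in Newton-GMRES, the same estimates would allow $O(h^p)$ steps for *each* system. Keeping the approximation gives this bound for all systems together, apart from one step per system.

Since (3) holds for all $p$ at once, the term $(5\Psi+120h)^p$ may also be replaced by $n^{1-1/p}(5\Psi+120h)$.

### Optimality

**Theorem 12 (Lower Bound with Adjoints)**
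*For each $1\le p<\infty$ there are constants $c_p,h_p>0$ with the following property. Let $h\ge h_p$. Consider a method, possibly randomized and with measurable rules, that makes at most $c_ph^p$ evaluations of $F(x)$, $F'(x)u$ or $F'(x)^\top v$ at arbitrary points.*

*Then there is a function $F$ in dimension $n\le h^p+1$ that satisfies Assumption 9 with $\omega\|F_0\|\le h$ and $F'(x_0)=I$, and on which the method finds a point with $\|F(x)\|\le h^{-p-2}\|F_0\|$ with probability at most $\frac15$.*

**Proof:** Let $d$ be large and put $D=d^{1/p}$. Let $W=GG^\top/d$, where $G$ is a $d\times\nu$ standard Gaussian matrix and $\nu=d-1$. For $x=(\xi,y)\in\mathbb R\times\mathbb R^d$ define
$$F(\xi,y)=\big(\xi-2,\ B(\xi)y-e_1\big),\qquad B(\xi)=\mu I+(1-\mu)W,\qquad\mu=|\xi|^{5p}/d^5.$$
At $x_0=(D,0)$ we have $F'(x_0)=I$ and $\|F_0\|\le D$.

*Step 1: the spectrum of $W$.* Put $N(\mu)=\operatorname{tr}\,\mu(\mu I+W)^{-1}$. Append $j=2+\lceil d\sqrt\mu\rceil$ Gaussian columns to $G$, and call the resulting matrix $\tilde W$. It differs from $W$ in rank at most $j$, so
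$$N(\mu)\le j+\mu\operatorname{tr}\tilde W^{-1}.$$
The mean of an inverse Wishart matrix gives $\mathbb E\operatorname{tr}\tilde W^{-1}=d^2/(j-2)$. Hence $\mathbb EN(\mu)\le3+2d\sqrt\mu$.

It follows that the sum of $N(\mu)/(d\mu^{1/5})$ over the values $\mu=2^id^{-5}\le4$, $i\ge0$, has bounded expectation. Moreover, $N$ is increasing, and $\|W\|\le5$ with probability tending to one. By Markov's inequality there is an absolute constant $C\ge1$ such that, with probability at least $\frac12$,
$$\|W\|\le5\qquad\text{and}\qquad N(\mu)\le Cd\mu^{1/5}\quad\text{for } d^{-5}\le\mu\le2.\tag{10}$$

*Step 2: the event (10) implies Assumption 9.* Let $1<\xi<D+1$. For large $d$ we have $d^{-5}\le\mu\le1.1$. Considering $\mu\le\frac12$ and $\mu>\frac12$ separately shows that $B\succeq(\mu I+W)/13$. In particular $F$ is a diffeomorphism of this slab onto its image slab.

Put $M=B'B^{-1}$, where $B'=5p\mu(I-W)/\xi$. Since $d\mu^{1/5}=\xi^p$,
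$$\|M\|_p\le260\,p\,N(\mu)^{1/p}/\xi\le260\,pC.$$

For any $\omega\ge1$, the set $\mathcal N=F^{-1}(\mathcal Z)$ lies in the slab, and $w=By$ satisfies $\|w\|\le2$ there. Write $F'(x)u=(v_0,v_1)$. Using $B''=(5p-1)B'/\xi$, direct differentiation gives
$$F''(x)[u]\,F'(x)^{-1}=\begin{pmatrix}0&0\\[2pt] Mv_1+v_0\Big(\dfrac{5p-1}{\xi}M-2M^2\Big)w\quad&v_0M\end{pmatrix}.$$
So Assumption 9 holds with a constant $\omega\ge1$ that depends only on $p$.

We now choose $d=\lfloor(h/\omega)^p\rfloor$. Then $\omega\|F_0\|\le h$, and the required accuracy implies $\|F(x)\|\le1/(2d)$.

*Step 3: success yields an approximate null vector.* A unit null vector $q$ of $W$ has a uniformly distributed direction. So $|q^\top e_1|\ge1/d$ with probability $1-o(1)$.

Suppose that this holds and that $\|F(\xi,y)\|\le1/(2d)$. Then $\mu\le3^{5p}d^{-5}$. From $q^\top By=\mu\,q^\top y$ we obtain $\mu\|y\|\ge1/(2d)$. Also $\|Wy\|\le2\|By\|\le4$. For large $d$ it follows that
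$$\|Wy\|\le8d\mu\|y\|<d^{-3}\|y\|.\tag{11}$$

Each evaluation can be simulated with two products with $W$, and one more product reveals $Wy$. For small $c_p$, the total number of products is at most $m=\lfloor d/100\rfloor$.

*Step 4: such a vector is rarely found.* We may assume that exactly $m$ orthonormal vectors are queried. For the first query $u$, Gaussian rotation invariance gives
$$GG^\top=(\chi u+g)(\chi u+g)^\top+S.$$
Here $\chi^2=\|G^\top u\|^2$ is chi-squared with $\nu$ degrees of freedom, $g$ is standard Gaussian in $u^\perp$, and $S$ is Wishart on $u^\perp$ with $\nu-1$ degrees of freedom. The three are independent, and the answer reveals exactly $\chi$ and $g$.

By induction, as in [BHSW20], the transcript depends on $\nu$ only through independent chi-squared variables with $\nu,\dots,\nu-m+1$ degrees of freedom. With $\psi$ the digamma function, Taylor's theorem bounds the Kullback-Leibler divergence by
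$$\mathrm{KL}(\chi^2_l\,\|\,\chi^2_{l+1})=\log\Gamma\big(\tfrac{l+1}2\big)-\log\Gamma\big(\tfrac l2\big)-\tfrac12\psi\big(\tfrac l2\big)\le\tfrac18\psi'\big(\tfrac l2\big)\le\frac1{4(l-2)}.$$
The transcripts for $\nu=d-1$ and $\nu=d$ therefore have divergence at most $1/100$. By Pinsker's inequality, their total variation distance is below $0.08$.

For $\nu=d$, the variable $d^2\lambda_{\min}(W)$ converges in distribution to a law with no mass at zero [Ede88]. In that case the event $\|Wy\|<d^{-3}\|y\|$ has probability $o(1)$. For $\nu=d-1$ it thus has probability at most $0.08+o(1)$.

By (11), the method succeeds with probability at most $\frac1{10}$ for large $d$. Since (10) has probability at least $\frac12$, there is a matrix $W$ satisfying (10) on which the success probability is at most $\frac15$. □

For $A_{-1}=F'(x_0)$ and $\varepsilon=h^{-p-2}$, Theorems 11 and 12 show that the worst-case number of evaluations over all dimensions is $\Theta(h^p)$. The damped adjoint Broyden method attains this order. By Theorem 7, its transposed-free variant needs $O(h^p\log h)$ evaluations.

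## 7 Conclusion and Outlook

The number of adjoint Broyden steps is controlled by the distance the Jacobian travels. On the problem class of Section 6, this gives an optimal evaluation count. The same step bounds hold without adjoints, because merging old updates at the current Jacobian is itself a projective update. The price is a logarithmic number of tangents per step, and for exact solves under rank-one changes that price cannot be lowered.

Theorem 8 concerns exact solutions of linear systems. It does not decide whether the factor $\log h$ is needed for nonlinear equations, and we leave that open. We have not analyzed round-off or the replacement of tangents by divided differences, and we report no numerical experiments. The damping in Algorithm 10 uses a known value of $\omega$, and its constants were chosen for ease of proof. Finally, storage grows linearly with the number of steps, so a rule for discarding directions that preserves (3) up to a controlled loss would be valuable.
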